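\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Best and Worst Equilibria of Nonlinear Pricing in Symmetric Relay Networks with Incomplete Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the game in which $n$ parallel relays with i.i.d.\ private types offer arbitrary nonlinear charging functions to an inelastic source. We first determine the worst Bayesian Nash equilibrium with finite expected payment: its expected cost is exactly that of sending all traffic through the best single relay. We then show that the best equilibrium with bounded payment can be no better. Suppose that each relay suffers an impairment with probability $\eps$, which gives it a cost of $H$ per unit of traffic, and that all other costs are at most one. If $n$ is fixed, $\eps\to0$ and $\eps^{n-1}H/\ln(1/\eps)\to\infty$, then every such equilibrium, including mixed and asymmetric ones, routes nearly all traffic through one relay. For convex costs with concave marginal cost, it follows that the worst-case price of anarchy and the worst-case price of stability over bounded-payment equilibria both equal $n$. Under complete information, the price of stability is one.
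\end{abstract}

\section{Introduction}

When the cost of forwarding is convex in the rate, a network saves by spreading traffic over many relays. Selfish relays must be paid for this service. A natural decentralized arrangement lets each relay announce a charge for every possible rate, after which the source buys the cheapest allocation. The basic question is whether such competition preserves the savings from spreading traffic.

Under complete information, the question is well understood. The game is a menu auction in the sense of Bernheim and Whinston \cite{BW}. In \cite{XiYeh}, Xi and Yeh show that an efficient equilibrium always exists. They also show that there is always an equilibrium in which one relay carries everything, and that the price of anarchy for $n$ parallel relays with concave marginal costs is $n$.

In \cite{XY}, Xiao and Yeh observe that the state of a relay's path is normally private, and they formulate the corresponding Bayesian game. They analyze it when the charging functions are restricted to be \emph{linear}. In the symmetric case, the relay of highest type then carries all traffic, which loses a factor of at most $n$ for concave marginal costs. General charging functions are left open. Since linear charges give the source no reason to split its traffic, this analysis does not tell us whether the loss is caused by private information or by the restriction on the charges.\footnote{Theorem 1 of \cite{XY} states that all equilibria under complete information are efficient. For unrestricted charging functions, this conflicts with the single-relay equilibria of \cite{XiYeh}. We do not use that statement.}

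The auction literature treats several neighboring models. In \cite{AY,ABL}, the authors study two privately informed suppliers who bid for a whole contract and for a fixed split of it. They find equilibria with both split and sole-source awards. In \cite{ACPRW}, the authors show that standard multi-unit auctions are generically inefficient. For one indivisible item, first-price auctions with i.i.d.\ bidders are efficient \cite{CH}, and the price of stability for asymmetric bidders is found in \cite{JL}. Palazzotto and Cristi \cite{PC} recently determined the price of anarchy of single-item procurement with asymmetric suppliers. To our knowledge, no earlier result gives tight bounds for either the best or the worst Bayesian equilibrium with arbitrary charging functions.

In this work, we determine both for an inelastic source and i.i.d.\ types. We allow mixed and asymmetric equilibria, offers below cost, and any tie-breaking rule. First, we show that in every instance the largest expected cost of an equilibrium with finite expected payment is that of the best single relay (Theorem~\ref{thm:worst}). Thus nonlinear pricing is never worse in expectation than linear pricing. Next, we prove our main result. If relays suffer rare but sufficiently expensive impairments, then \emph{every} equilibrium with bounded payment sends nearly all traffic through one relay (Theorem~\ref{thm:collapse}). For two relays, with discontinuous charges allowed, the required size of the impairment is sharp up to a logarithmic factor (Theorem~\ref{thm:two}). Finally, the impairments can be chosen to have a vanishing effect on the optimal expected cost. For concave marginal costs, the worst-case price of stability over bounded-payment equilibria is therefore exactly $n$ (Theorem~\ref{thm:ratio}). In the worst case, neither richer charging functions nor a favorable choice among these equilibria removes any of the loss found in \cite{XY}.

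The proofs do not solve for the equilibria. The amount that the source would pay without relay $i$ is independent of that relay's information, so the Loomis--Whitney inequality \cite{LW,Finner} constrains the distribution of the total payment. (This inequality was used for a different auction problem in \cite{GK}.) We combine it with two deviations. One caps a relay's charges, and adapts the uniform deviation of Bergemann, Brooks and Morris \cite{BBM}. The other rescales a two-part tariff, and is integrated over scales in the manner of smoothness arguments \cite{ST}.

\section{Network Model}

\subsection{Traffic Allocation and Cost Functions}

We use the symmetric inelastic model of \cite{XY}. A source sends traffic at a fixed rate, normalized to one, through $n\ge2$ parallel relays. The set of allocations is $R=\{\br\in\mathbb{R}_+^n:\sum_i r_i=1\}$. We write $\mathbf{e}_i$ for the allocation which gives all traffic to relay $i$.

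Relay $i$ privately observes its type $\theta_i$, and the types are i.i.d. Forwarding at rate $s$ costs $C(\theta_i,s)$. We assume that $C(\theta,0)=0$, and that $C(\theta,\cdot)$ is nondecreasing and Lipschitz, uniformly in $\theta$. We also assume that the \emph{stand-alone cost} $K_i\triangleq C(\theta_i,1)$ is bounded away from zero. An \emph{instance} consists of $C$ and the type distribution. Its optimal expected cost is
\[
C^*\triangleq\E\min_{\br\in R}\sum_i C(\theta_i,r_i).
\]

We call an instance \emph{regular} if it also meets the assumptions of \cite{XY}. That is, the type has a positive density on a compact interval, and $C$ is twice continuously differentiable with $\partial_sC>0$, $\partial_s^2C>0$, $\partial_\theta\partial_sC\le0$, and $\partial_\theta C<0$ for $s>0$.

\subsection{Game Structure}

Let $\mathcal{L}$ be the set of lower semicontinuous functions $B:[0,1]\to[0,\infty)$ with $B(0)=0$. The signal set $\mathcal{M}$ may be any subset of $\mathcal{L}$ that contains all infinitely differentiable members of $\mathcal{L}$. This covers differentiable charging functions, as in \cite{XY}, as well as fixed fees and offers of particular rates.

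Relay $i$ chooses a charging function $B_i\in\mathcal{M}$ on the basis of $\omega_i$, which consists of its type and a private random number. The $\omega_i$ are independent, and $B_i(s)$ is jointly measurable in $\omega_i$ and $s$. The source selects a cheapest allocation $\br$. Ties are broken by a measurable, possibly randomized rule, which we regard as part of the equilibrium. Define
\[
T=\min_{\br'\in R}\sum_jB_j(r'_j),\qquad
T_{-i}=\min_{\br'\in R:\,r'_i=0}\sum_jB_j(r'_j),\qquad
t_i=B_i(r_i),\qquad \pi_i=t_i-C(\theta_i,r_i).
\]
Thus $T=\sum_it_i$ is the total payment and $\pi_i$ is the profit of relay $i$. Note that $T\le T_{-i}$, and that $T_{-i}$ does not depend on $\omega_i$. We write $\E[X;A]$ for $\E[X\one_A]$.

\begin{definition}
An equilibrium is a strategy profile with $\E T<\infty$ in which, for every $i$ and almost every $\omega_i$, the function $B_i$ maximizes $\E[\pi_i\mid\omega_i]$ over $\mathcal{M}$. It is bounded if $T$ is almost surely at most some finite constant. Its cost is $\E\sum_iC(\theta_i,r_i)$.
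\end{definition}

The constant may depend on the instance and on the equilibrium. Boundedness excludes equilibria of the kind found in \cite{BM}, which rely on the source paying arbitrarily large sums.

\begin{definition}
The price of anarchy of an instance is the supremum of the costs of its equilibria, divided by $C^*$. The price of stability is the infimum of the costs of its bounded equilibria, divided by $C^*$.
\end{definition}

\subsection{Deviations}

The first lemma says that a relay can obtain, in the limit, the payoff of any function in $\mathcal{L}$ with ties broken as it likes.

\begin{lemma}\label{lem:dev}
In an equilibrium, the following holds for almost every $\omega_i$. Let $B'\in\mathcal{L}$, and let $\br'$ be any measurable choice of a cheapest allocation when $B_i$ is replaced by $B'$. Then
\[
\E[\pi_i\mid\omega_i]\ge\E[B'(r'_i)-C(\theta_i,r'_i)\mid\omega_i].
\]
\end{lemma}

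\begin{proof}
The proof is in the Appendix.
\end{proof}

\begin{lemma}\label{lem:basic}
In an equilibrium, $\pi_i\ge0$ almost surely. Moreover, for almost every $\omega_i$ and all $y\ge0$,
\begin{align}
\E[\pi_i\mid\omega_i]&\ge(y-K_i)^+\Pr(T_{-i}\ge y),\label{eq:fee}\\
\E[\pi_i;T>y\mid\omega_i]&\ge(y-K_i)\Pr(T>y\mid\omega_i).\label{eq:cap}
\end{align}
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:dev} three times. First take $B'=\max\{B_i,C(\theta_i,\cdot)\}$. If $\pi_i\ge0$, the original allocation remains cheapest and gives the same profit. Otherwise, any cheapest allocation gives a nonnegative profit. Hence $\E\pi_i\ge\E\pi_i^+$, so $\pi_i\ge0$ almost surely.

Next take $B'(s)=y\one_{\{s>0\}}$. If $T_{-i}\ge y$, then $\mathbf{e}_i$ is cheapest. Otherwise the source avoids relay $i$. Together with $\pi_i\ge0$, this gives \eqref{eq:fee}.

Finally take $B'=\min\{B_i,y\}$. Every allocation whose price changes still costs at least $y$. If $T\le y$, the original allocation therefore remains cheapest and gives the same profit. If $T>y$, then $\mathbf{e}_i$ is cheapest and gives profit $y-K_i$. This proves \eqref{eq:cap}.
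\end{proof}

\section{Games with an Arbitrary Type Distribution}

\subsection{A Projection Inequality}

Throughout the paper, $p\triangleq1/(n-1)$, so that $np=1+p$. The next lemma is the Loomis--Whitney inequality for product measures \cite{LW,Finner}. We repeat its usual proof in order to retain a remainder term.

\begin{lemma}\label{lem:LW}
For each $k$, let $A_k$ be an event determined by $(\omega_l)_{l\ne k}$, and let $\alpha_k>0$ satisfy $\Pr(A_k)\le\alpha_k$. Let $A\subseteq\bigcap_kA_k$ and $f_j=\Pr(A\mid\omega_j)$. Then $f_j\le\alpha_j$ and
\[
\Pr(A)+p\,\E\big[f_j(1-f_j/\alpha_j)\big]\le(\alpha_1\cdots\alpha_n)^p .
\]
In particular, $\Pr(A)^{n-1}\le\prod_k\Pr(A_k)$.
\end{lemma}

\begin{proof}
Independence gives $f_j\le\Pr(A_j)\le\alpha_j$. We claim that $\E[f_j^{1-p};f_j>0]\le\prod_{k\ne j}\alpha_k^p$. For $n=2$, this holds because $f_j>0$ implies $A_k$, where $k\ne j$. For $n\ge3$, induction applied conditionally on $\omega_j$ gives $f_j^{n-2}\le\prod_{k\ne j}\Pr(A_k\mid\omega_j)$. Raising this to the power $p$ and applying H\"older's inequality proves the claim. Now multiply the claim by $\alpha_j^p$, and use $x^{-p}\ge1+p(1-x)$ with $x=f_j/\alpha_j$.
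\end{proof}

\subsection{The Worst Equilibrium}

\begin{theorem}\label{thm:worst}
In every instance, every equilibrium has cost at most $\E\min_iK_i$. Some bounded equilibrium has exactly this cost.
\end{theorem}

\begin{proof}
Let $\kappa$ and $\tau$ be the nonincreasing quantile functions of $K_i$ and $T$ on $(0,1)$. Put $y(z)=\tau(z^n)$, so that $\Pr(T\ge y(z))\ge z^n$. Apply Lemma~\ref{lem:LW} to the events $\{T\ge y(z)\}$ and $\{T_{-i}\ge y(z)\}$. With the arithmetic--geometric mean inequality, it gives
\[
\sum_i\Pr(T_{-i}\ge y(z))\ge nz^{n-1}.
\]
Each $K_i$ is distributed as $\kappa(z)$ with $z$ uniform. Since \eqref{eq:fee} holds for all $y$ simultaneously,
\begin{align*}
\sum_i\E\pi_i&\ge\int_0^1\big(y(z)-\kappa(z)\big)^+\sum_i\Pr(T_{-i}\ge y(z))\,dz\\
&\ge\int_0^1\big(\tau(z^n)-\kappa(z)\big)nz^{n-1}dz=\E T-\E\min_iK_i .
\end{align*}
The left side equals $\E T$ minus the cost of the equilibrium, which proves the bound. An equilibrium attaining it is constructed in the Appendix.
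\end{proof}

For regular instances, $\E\min_iK_i$ is the cost of the linear pricing equilibrium of \cite{XY}. If the costs are linear in the rate, it equals $C^*$, so every equilibrium of the nonlinear pricing game is then efficient.

\section{Games with Rare Impairments}

We now turn to the best equilibrium. We consider relays which occasionally face a large cost per unit of traffic, for example because a battery is nearly empty.

\begin{definition}
An instance has $(\eps,H)$-impairments if there is a measurable function $a(\theta)\in[0,H]$ such that
\[
a(\theta)s\le C(\theta,s)\le a(\theta)s+1\ \text{ for all }\theta,s,\qquad
\Pr(a=H)=\eps,\qquad \E[a;a<H]\le\eps^n .
\]
\end{definition}

In the simplest case, $a$ takes only the values $0$ and $H$. The last condition leaves room for a positive density in between. Let $I_i=\{a(\theta_i)=H\}$ be the event that relay $i$ is impaired, and let $G_i$ be its complement. Put $I=\bigcap_jI_j$ and $I_{-i}=\bigcap_{j\ne i}I_j$. The important parameter is
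\[
\Lambda\triangleq\eps^{n-1}H,
\]
which is roughly what an unimpaired relay earns by selling only when all of its rivals are impaired.

\begin{theorem}\label{thm:collapse}
Fix $n\ge2$. Consider a sequence of instances with $(\eps,H)$-impairments along which $\eps\to0$ and $\Lambda/\ln(1/\eps)\to\infty$. For any choice of a bounded equilibrium in each instance,
\[
\E\max_ir_i\longrightarrow1 .
\]
\end{theorem}

We prove the theorem in three steps. We first determine the distribution of the total payment. We then show that one relay receives nearly all of that payment. This leaves the possibility that the other relays carry much of the traffic almost for free, which the third step excludes.

All limits are taken along the sequence, and we discard finitely many terms when necessary. Constants in $O(\cdot)$ depend only on $n$. Constants in $O_\lambda(\cdot)$ may also depend on $\lambda$.

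\subsection{The Total Payment}

Define $v_i=\E[\pi_i\mid G_i]+2$ and $v=\frac1n\sum_iv_i$. Let $S(y)=\Pr(T>y)$ and $S_i(y)=\Pr(T_{-i}>y)$.

We have $\E[K_i\mid G_i]\le2$. Averaging Lemma~\ref{lem:dev} over $G_i$ therefore bounds the revenue of any fixed $B'\in\mathcal{L}$: for any cheapest allocation $\br'$ chosen as a function of $(\omega_j)_{j\ne i}$,
\begin{equation}\label{eq:rev}
\E B'(r'_i)\le v_i .
\end{equation}
In particular, $yS_i(y)\le v_i$. By Lemma~\ref{lem:LW} and the arithmetic--geometric mean inequality,
\begin{equation}\label{eq:D}
D(y)\triangleq(v/y)^{1+p}-S(y)\ge0\qquad(y>0).
\end{equation}

\begin{lemma}\label{lem:range}
Almost surely, $T\le H+2$, $T\ge H$ on $I$, and $T_{-i}\ge H$ on $I_{-i}$. Moreover, $v_i\ge\Lambda$.
\end{lemma}

\begin{proof}
Let $\bar T<\infty$ be the essential supremum of $T$. Since $\sum_iC(\theta_i,r_i)\ge\min_ia(\theta_i)$, we have
\[
\sum_iK_i-\sum_iC(\theta_i,r_i)\le(n-1)H+n.
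\]
For $y<\bar T$, take expectations in \eqref{eq:cap}, sum over $i$, and divide by $S(y)>0$. The result is $ny\le\bar T+(n-1)H+n$. Letting $y\uparrow\bar T$ gives $\bar T\le H+2$.

On $I$, the total cost is at least $H$ and all profits are nonnegative, so $T\ge H$. Since $T_{-i}\ge T$ does not depend on $\omega_i$ and $\Pr(I_i)>0$, it follows that $T_{-i}\ge H$ on $I_{-i}$. Hence $v_i\ge y\eps^{n-1}$ for every $y<H$.
\end{proof}

Put $y_0=v+4$. We now show that $S(y)$ is close to its upper bound $(v/y)^{1+p}$ at every scale between $y_0$ and $H$.

\begin{lemma}\label{lem:tail}
The following estimates hold.
\begin{enumerate}
\item[(a)] $v_i/\Lambda\to1$ for every $i$.
\item[(b)] $\int_y^HD(x)\,dx\le(2n+6)(v/y)^p$ for $y_0\le y\le H$.
\item[(c)] $\E[\pi_i;T>\lambda H\mid I_i]=O_\lambda(1)$ for every fixed $\lambda\in(0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z=\sum_i\pi_i\one_{I_i}\ge0$, and let $4<y<H$. Since $I\subseteq\{T>y\}$ almost surely, we have $S(y)\ge\eps^n$. Thus $\E[K_i;G_i,T>y]\le2S(y)$. Also, $y\Pr(I_i,T>y)\le y\eps S_i(y)\le\eps v_i$. Integrating \eqref{eq:cap} over $G_i$ gives
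\[
\E[\pi_i;G_i,T>y]\ge(y-2)S(y)-\eps v_i .
\]
The payment $T$ is the sum of $\sum_i\pi_i\one_{G_i}$, $Z$ and the total cost. The total cost is at least $H$ on $I$. Therefore
\[
\E(T-y)^++yS(y)\ge n(y-2)S(y)-\eps nv+\E[Z;T>y]+\eps\Lambda .
\]
Define $N(y)=\E(T-y)^++\eps(nv-\Lambda)\ge0$ and $Q(y)=(y-4)^pN(y)$. Since $2n\le4(n-1)$, the last inequality implies
\[
N(y)\ge(n-1)(y-4)S(y)+\E[Z;T>y].
\]
The function $N$ is Lipschitz, with $N'=-S$ almost everywhere. Hence
\begin{equation}\label{eq:Q}
Q'(y)\ge p(y-4)^{p-1}\E[Z;T>y]\ge0\quad\text{for almost every }y\in(4,H).
\end{equation}

We next estimate $Q$ at $y_0$ and at $H$. We have
\[
H+2\ge\E T\ge n(1-\eps)(v-2)+\eps\Lambda .
\]
Since $\eps\to0$ and $H\to\infty$, this shows that $y_0<H$. It also gives
\[
N(y_0)\ge\E T-y_0+\eps(nv-\Lambda)\ge(n-1)v-2n-4.
\]
At the other end, Lemma~\ref{lem:range} and \eqref{eq:D} give $\E(T-H)^+\le2S(H)\le2(v/H)^p$. Put $\xi=(\Lambda/v)^p\in(0,1]$, and note that $\eps H^p=\Lambda^p$. We obtain
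\begin{equation}\label{eq:chain}
\begin{split}
v^p\big[(n-1)v-2n-4\big]&\le Q(y_0)\le Q(H)\le H^pN(H)\\
&\le v^p\big[(n\xi-\xi^n)v+2\big]\le v^p\big[(n-1)v+2\big].
\end{split}
\end{equation}
The last step uses $n\xi-\xi^n\le n-1$, where equality holds only at $\xi=1$.

By \eqref{eq:chain}, $n-1-n\xi+\xi^n\le(2n+6)/v\to0$. Hence $\xi\to1$ and $v/\Lambda\to1$. Since each $v_i$ is at least $\Lambda$, part (a) follows.

For $y_0\le y\le H$, we have $N(y)\ge y^{-p}Q(y_0)$. By \eqref{eq:chain},
\[
\int_y^HS(x)\,dx=N(y)-N(H)\ge(n-1)v^{1+p}\big(y^{-p}-H^{-p}\big)-(2n+6)(v/y)^p .
\]
The first term on the right is $\int_y^H(v/x)^{1+p}dx$. This proves (b).

Finally, $(v/H)^p/\eps\to1$ by (a), so $y_0<\lambda H$. Integrating \eqref{eq:Q} from $y_0$ to $\lambda H$ and using \eqref{eq:chain} gives
\[
\big((\lambda H-4)^p-v^p\big)\E[Z;T>\lambda H]\le(2n+6)v^p.
\]
Thus $\E[Z;T>\lambda H]=O_\lambda(\eps)$. Dividing by $\Pr(I_i)=\eps$ proves (c).
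\end{proof}

\begin{lemma}\label{lem:replace}
Let $\ell=\sqrt v$. Then $S(y_0+2\ell)\to1$. Moreover, for every $i$,
\[
\E\min\{T_{-i},H\}\ge y_0+v_i\ln(H/y_0)-o(\Lambda).
\]
\end{lemma}

\begin{proof}
Since $S$ is nonincreasing, Lemma~\ref{lem:tail}(b) gives
\[
S(y_0+2\ell)\ge\frac1\ell\int_{y_0+2\ell}^{y_0+3\ell}S(y)\,dy\ge\Big(\frac{v}{y_0+3\ell}\Big)^{1+p}-O(1/\ell)\longrightarrow1 .
\]
In particular, $\E\min\{T_{-i},y_0\}\ge y_0S(y_0)=y_0-o(\Lambda)$.

For $y_0\le y<H$, let $x=yS_i(y)/v_i\in(0,1]$. Lemma~\ref{lem:LW} gives $S(y)\le x^p(v/y)^{1+p}$. Hence $D(y)\ge p(1-x)(v/y)^{1+p}$, which we rewrite as
\[
\frac{v_i}{y}-S_i(y)\le(n-1)\frac{v_i}{v}\Big(\frac yv\Big)^pD(y).
\]
By Lemma~\ref{lem:tail}(a) and (b), the integral of the right side over each set $[2^ky_0,2^{k+1}y_0]\cap[y_0,H]$ is $O(1)$. Only $O(\ln(1/\eps))=o(\Lambda)$ of these sets are nonempty. Thus $\int_{y_0}^HS_i(y)\,dy\ge v_i\ln(H/y_0)-o(\Lambda)$, and the lemma follows.
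\end{proof}

\subsection{The Division of the Payment}

The remainder term in Lemma~\ref{lem:LW} now shows that an unimpaired relay typically receives almost none or almost all of the payment.

\begin{lemma}\label{lem:payee}
For every $j$, $\E[\min\{t_j,T-t_j\};G_j]=o(\Lambda)$.
\end{lemma}

\begin{proof}
For $y\in[y_0,H]$, define the following functions of $\omega_j$:
\[
f(y)=\Pr(T>y\mid\omega_j),\qquad m(y)=\int_y^Hf(x)\,dx,\qquad
J=\int_{y_0}^Hf(x)\Big(1-\frac{xf(x)}{v_j}\Big)dx .
\]
Apply Lemma~\ref{lem:LW} at each level $x$, with $\alpha_k=v_k/x$. It shows that the integrand of $J$ is nonnegative, and that $\E J\le(n-1)\int_{y_0}^HD(x)\,dx=O(1)$.

By \eqref{eq:cap}, $\E[t_j;T>y\mid\omega_j]\ge yf(y)-K_j$. By Lemma~\ref{lem:range}, $\E[T;T>y\mid\omega_j]\le yf(y)+m(y)+2$. Bound $\min\{t_j,T-t_j\}$ by $t_j$ when $T\le y$, and by $T-t_j$ otherwise. This gives
\begin{align*}
\E[\min\{t_j,T-t_j\}\mid\omega_j]
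&\le\E[t_j\mid\omega_j]+\E[T-2t_j;T>y\mid\omega_j]\\
&\le\big(\E[\pi_j\mid\omega_j]+3K_j+2-v_j\big)+\big(v_j-yf(y)+m(y)\big).
\end{align*}
The first bracket has conditional mean at most $6$ given $G_j$. The second is nonnegative, and we may choose $y$ as a function of $\omega_j$. It remains to show that its infimum over $y\in[y_0,H]$ has mean $o(\Lambda)$.

Suppose that $m(y_0)\ge\ell$. Choose $y_1$ with $m(y_1)=\ell$, and average the second bracket over $[y_1,H]$ with the probability density $f/\ell$. The average is at most $v_jJ/\ell+\ell$, whose mean is $O(\sqrt v)$.

Suppose instead that $m(y_0)<\ell$. At $y=y_0$, the second bracket is at most $v_j+\ell=O(\Lambda)$. In this case $f(y_0+2\ell)\le1/2$. By Markov's inequality and Lemma~\ref{lem:replace}, the case has probability at most $2(1-S(y_0+2\ell))\to0$.
\end{proof}

\subsection{The Division of the Traffic}

Define
\[
V_i=\min_{\br'\in R}\Big\{Hr'_i+\sum_{j\ne i}B_j(r'_j)\Big\}\in[0,H].
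\]
If offers below cost were forbidden, we would have $V_i=H$ on $I_{-i}$. We show that this nearly holds in any case. The reason is that an impaired relay can exploit cheap offers made by impaired rivals.

\begin{lemma}\label{lem:bluff}
For every $i$, $\E[H-V_i;I_{-i}]=o(\Lambda)$.
\end{lemma}

\begin{proof}
Fix $\lambda\in(0,1)$. Let an impaired relay $i$ deviate to $B'=\min\{B_i,\,C(\theta_i,\cdot)+\lambda H\}$. The source then pays $\min\{T,T'\}$, where
\[
T'=\lambda H+\min_{\br'\in R}\Big\{C(\theta_i,r'_i)+\sum_{j\ne i}B_j(r'_j)\Big\}\in[\lambda H,\ \lambda H+V_i+1].
\]
If $T'<T$, the relay earns $\lambda H$. Otherwise the original allocation remains cheapest and gives the same profit. By Lemma~\ref{lem:dev} and Lemma~\ref{lem:tail}(c),
\[
\lambda H\Pr(T'<T\mid I_i)\le\E[\pi_i;T'<T\mid I_i]\le\E[\pi_i;T>\lambda H\mid I_i]=O_\lambda(1).
\]
The event $I_{-i}\cap\{V_i<(1-\lambda)H-1\}$ is independent of $I_i$. Together with $I_i$, it implies $T'<H\le T$. Its probability is therefore $O_\lambda(1/H)$. Hence
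\[
\E[H-V_i;I_{-i}]\le(\lambda H+1)\eps^{n-1}+O_\lambda(1)=\lambda\Lambda+O_\lambda(1).
\]
Since $\lambda$ is arbitrary and $\Lambda\to\infty$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
Fix $\eta\in(0,1/2)$. Consider the two-part tariff $\psi\in\mathcal{L}$ with $\psi(0)=0$ and $\psi(s)=1-\eta+\eta s$ for $s>0$. If relay $i$ offers $x\psi$, the source pays
\[
\Phi_i(x)=\min_{\br'\in R}\Big\{x\psi(r'_i)+\sum_{j\ne i}B_j(r'_j)\Big\}\le x .
\]
This function is concave and Lipschitz in $x$. Its right derivative is at most $\psi(r'_i)$ for any minimizer $\br'$. By \eqref{eq:rev}, the expected right derivative is at most $v_i/x$. Thus
\begin{equation}\label{eq:env}
\E\Phi_i(H)-\E\Phi_i(y_0)\le v_i\ln(H/y_0).
\end{equation}

We first bound $\Phi_i(H)$ from below. At $x=H$, an allocation with $r'_i>0$ costs at least $(1-\eta)H+\eta V_i$. Any other allocation costs at least $T_{-i}$. Hence
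\[
\min\{T_{-i},H\}-\Phi_i(H)\le\eta(H-V_i)\one_{\{T_{-i}>(1-\eta)H\}} .
\]
The event in the indicator has probability at most $v_i/((1-\eta)H)$. It contains $I_{-i}$, which has probability $\Lambda/H$. Use Lemma~\ref{lem:bluff} on $I_{-i}$, and $H-V_i\le H$ on the rest of the event. By Lemma~\ref{lem:tail}(a),
\[
\E\min\{T_{-i},H\}-\E\Phi_i(H)\le\eta\Big(\frac{v_i}{1-\eta}-\Lambda\Big)+o(\Lambda)\le(2\eta^2+o(1))\Lambda .
\]
Combine this with \eqref{eq:env} and Lemma~\ref{lem:replace}. The logarithmic terms cancel, leaving
\begin{equation}\label{eq:small}
\E[y_0-\Phi_i(y_0)]\le(2\eta^2+o(1))\Lambda .
\end{equation}

Now substitute the equilibrium allocation $\br$ in the minimum that defines $\Phi_i(y_0)$. Since $\psi(s)\le1-\eta(1-s)$ for all $s$,
\[
\eta y_0(1-r_i)\le\big(y_0-\Phi_i(y_0)\big)+(T-t_i).
\]
Apply this to a relay $i$ that receives the largest payment. Every $j\ne i$ then has $t_j\le T-t_j$, so
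\[
\eta y_0\Big(1-\max_jr_j\Big)\le\sum_j\big(y_0-\Phi_j(y_0)\big)+\sum_j\min\{t_j,T-t_j\}.
\]
All terms on the right are nonnegative. Take expectations on $\bigcap_jG_j$, whose complement has probability at most $n\eps$. By \eqref{eq:small}, Lemma~\ref{lem:payee} and $y_0/\Lambda\to1$, we obtain
\[
\limsup\E\Big[1-\max_jr_j\Big]\le2n\eta.
\]
Letting $\eta\to0$ completes the proof.
\end{proof}

\subsection{Sharpness for Two Relays}

Call $h$ a \emph{cost shape} if it is twice continuously differentiable on $[0,1]$, with $h(0)=0$, $h(1)=1$, $h'\ge0$ and $h''>0$. The next result shows that, for two relays, the condition on $\Lambda$ in Theorem~\ref{thm:collapse} is best possible up to the logarithmic factor.

\begin{theorem}\label{thm:two}
Let $n=2$ and $\mathcal{M}=\mathcal{L}$, and fix a cost shape $h$. Suppose that each relay has cost $h(s)$ with probability $1-\eps$ and cost $Hs$ with probability $\eps$, where $H\ge4$. If $\Lambda=\eps H\to0$, there are bounded equilibria in which the traffic is split equally with probability tending to one. The price of stability also tends to one.
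\end{theorem}

\begin{proof}
The equilibria are constructed in the Appendix.
\end{proof}

\section{Efficiency Analysis}

Impairments add at most $\eps^nH=\eps\Lambda$ to the optimal cost through the event that every relay is impaired. Their effect on equilibrium behavior is governed by $\Lambda$. We can therefore make the first effect vanish while Theorem~\ref{thm:collapse} applies.

\begin{theorem}\label{thm:ratio}
Fix $n\ge2$ and a cost shape $h$. Consider the regular instances with $C(\theta,s)\ge h(s)C(\theta,1)$ for all $\theta$ and $s$. Over this class, the supremum of the price of anarchy and the supremum of the price of stability (over bounded equilibria) both equal
\[
\frac{1}{n\,h(1/n)} .
\]
Over the regular instances with concave marginal cost, both suprema equal $n$.
\end{theorem}

\begin{proof}
By Jensen's inequality, every allocation satisfies
\[
\sum_iC(\theta_i,r_i)\ge\Big(\min_iK_i\Big)\sum_ih(r_i)\ge n\,h(1/n)\min_iK_i .
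\]
Theorem~\ref{thm:worst} now gives the upper bound for the price of anarchy. Since a bounded equilibrium exists, the same bound holds for the price of stability.

For the lower bound, let $\eps\le1/4$ and $H=\eps^{1/2-n}$, and take
\[
C(\theta,s)=\tfrac12h(s)+s/\theta,\qquad 1/\theta\in[\eps,H+\eps].
\]
Choose a positive density for $\theta$ under which $1/\theta$ lies in $[H,H+\eps]$ with probability $\eps$, in $(2\eps,H)$ with probability $\eps^n/H$, and in $[\eps,2\eps]$ otherwise. This instance is regular. It belongs to the class because $s\ge h(s)$.

Set $a(\theta)=0$ if $1/\theta\le2\eps$, and $a(\theta)=\min\{1/\theta,H\}$ otherwise. The instance then has $(\eps,H)$-impairments, with $\Lambda=\eps^{-1/2}$. By Theorem~\ref{thm:collapse}, as $\eps\to0$ every bounded equilibrium has cost at least
\[
\tfrac12\E\,h\Big(\max_ir_i\Big)=\tfrac12-o(1),
\]
uniformly over the choice of equilibrium.

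To bound $C^*$, split the traffic equally when all relays have $1/\theta_i\le2\eps$. If only some do, give everything to one of them, at cost at most one. If none does, use any one relay. Thus
\[
C^*\le\tfrac12n\,h(1/n)+2\eps+2n\eps+(2\eps)^n(H+1)=\tfrac12n\,h(1/n)+o(1),
\]
which proves the first statement.

If the marginal cost $c=\partial_sC$ is concave and nonnegative, then $C(\theta,s)=s\int_0^1c(\theta,sx)\,dx\ge s^2C(\theta,1)$, as in \cite{XY}. For $h(s)=s^2$, the instances just constructed have affine marginal cost. The second statement follows.
\end{proof}

The loss in these instances occurs at typical type vectors. With probability tending to one, all the cost functions are within $2\eps$ of $h/2$, and yet one relay carries almost all of the traffic. The realized cost ratio, which is the measure used in \cite{XY}, therefore also tends to $1/(n\,h(1/n))$ in probability. For the transmission power shape $h(s)=(2^{bs}-1)/(2^b-1)$ and fixed $n$, this factor grows exponentially in the spectral efficiency $b$.

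\section{Conclusion}

We analyzed the relay pricing game with general charging functions, an inelastic source and i.i.d.\ private types. In every instance, the worst equilibrium with finite expected payment has the expected cost of the best single relay. Rare and sufficiently expensive impairments force every bounded equilibrium to use essentially one relay. For concave marginal costs, incomplete information thus leaves the worst-case price of anarchy at $n$, and raises the worst-case price of stability over bounded equilibria from one to $n$.

Our lower bound uses a private cost per unit of traffic, added to a common convex cost. We have not proved it for purely multiplicative costs such as $(2^s-1)/\theta$, or for equilibria with unbounded payments. Elastic sources, and the sharp condition on $\Lambda$ for $n\ge3$, also remain open.

\section{Appendix}

\emph{Proof of Lemma~\ref{lem:dev}}:
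We first remove the dependence on tie-breaking by a small discount, a standard device in monopoly pricing. Let $P(s)=B'(s)-C(\theta_i,s)$. For $\gamma\in(0,1)$, put
\[
B^\gamma=B'-\gamma P=(1-\gamma)B'+\gamma C(\theta_i,\cdot)\in\mathcal{L}.
\]
Let $\br''$ be any cheapest allocation under $B^\gamma$. Adding the optimality inequalities for $\br'$ and $\br''$ gives $P(r''_i)\ge P(r'_i)$. The profit at $\br''$ under $B^\gamma$ is therefore at least $(1-\gamma)P(r'_i)$.

We next approximate $B^\gamma$ within $\mathcal{M}$. There are continuous functions $\phi_k\ge0$ that increase pointwise to $B^\gamma$. Mollifying $(\phi_k-1/(2k))^+$ gives an infinitely differentiable function $B^{(k)}$ with $(\phi_k-1/k)^+\le B^{(k)}\le\phi_k$. In particular, $B^{(k)}\in\mathcal{M}$ and $B^{(k)}\le B^\gamma$. If $s_k\to s$, then $\liminf B^{(k)}(s_k)\ge\phi_l(s)$ for every $l$, and hence $\liminf B^{(k)}(s_k)\ge B^\gamma(s)$.

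Fix the other charging functions, and let $\br^{(k)}$ be the source's choice under $B^{(k)}$. The preceding properties and the lower semicontinuity of the other functions show that every limit point of $\br^{(k)}$ is cheapest under $B^\gamma$. Since $R$ is compact and $C(\theta_i,\cdot)$ is continuous, the lower limit of the profits under $B^{(k)}$ is at least $(1-\gamma)P(r'_i)$. These profits are at least $-K_i$. The equilibrium condition and Fatou's lemma give $\E[\pi_i\mid\omega_i]\ge(1-\gamma)\E[P(r'_i)\mid\omega_i]$. Now let $\gamma\to0$. \hfill$\square$

\medskip
\emph{The equilibrium in Theorem~\ref{thm:worst}}:
The construction is a version of the single-supplier equilibria in \cite{XiYeh,AY}. Using private randomization at atoms, write $K_i=\kappa(z_i)$ with $z_i$ uniform on $(0,1)$. Define the usual first-price bid
\[
\beta(z)=z^{1-n}\int_0^z\kappa(x)\,d(x^{n-1}).
\]
This function is positive, bounded, continuous and nonincreasing. It is strictly decreasing except on a possible initial interval where $\beta=\kappa$ is constant.

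Choose $\delta\in(0,1)$ so that $\delta$ times the Lipschitz constant of $C$ is at most $\inf_\theta C(\theta,1)$. Let $g$ be infinitely differentiable and concave, with $g(0)=0$ and $g=1$ on $[\delta,1]$. Relay $i$ offers $\beta(z_i)g$. Since $g(s)>s$ for $0<s<1$, the source gives all traffic to one lowest bidder. The cost is $\E\min_iK_i$, and a relay with $z_i=z$ earns $(\beta(z)-\kappa(z))z^{n-1}$ in expectation.

Suppose that this relay deviates to $B'$. Let $w=\min_{j\ne i}\beta(z_j)$. By concavity, the cheapest way to buy rate $1-s$ from the others costs $wg(1-s)$. The source thus maximizes $wq(s)-B'(s)$, where $q(s)=1-g(1-s)\in[0,1]$ and $q(0)=0$. The choice of $\delta$ ensures that $C(\theta_i,s)\ge K_iq(s)$.

The deviator therefore earns no more than a seller of one item with cost $K_i$ who offers a menu of lotteries to a buyer with value $w$. If the buyer is free to decline, no such menu earns more than $\sup_x(x-K_i)\Pr(w\ge x)$, the profit of the best posted price \cite{Myerson,RZ}. In our case this supremum is at most
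\[
\sup_{0<\zeta\le1}\big(\beta(\zeta)-\kappa(z)\big)\zeta^{n-1}
=\sup_{0<\zeta\le1}\int_0^\zeta\big(\kappa(x)-\kappa(z)\big)\,d(x^{n-1}).
\]
Since $\kappa$ is nonincreasing, the last supremum is attained at $\zeta=z$. Hence no deviation is profitable. \hfill$\square$

\medskip
\emph{Proof of Theorem~\ref{thm:two}}:
Let $c_1=h(1/2)$ and $c_2=1-c_1>c_1$ be the costs of the first and second halves of the traffic. Put $u_2=\eps(H/2-c_2)$ and $u_1=u_2+c_2-c_1$. Each relay generates a uniform variable $z$ such that $z\le\eps$ exactly when it is impaired. Define
\[
b_1(z)=\min\{H/2,\ c_2+u_2/z\},\qquad b_2(z)=\min\{H/2,\ c_1+u_1/z\}.
\]
Then $c_1+u_1=c_2+u_2\le b_1\le b_2$. The relay charges $b_1(z)$ for rate $1/2$, $b_1(z)+b_2(z)$ for rate $1$, and $2H$ for every other positive rate. In a tie, the source gives as much traffic as possible to the relay with the lower charge for rate $1/2$.

Let $z'$ be the rival's variable. Almost surely, an unimpaired relay sells its first half exactly when $b_1(z)\le b_2(z')$. It sells its second half exactly when $b_2(z)\le b_1(z')$. Given $z$, these events have probabilities $u_1/(b_1(z)-c_1)$ and $u_2/(b_2(z)-c_2)$. The relay therefore earns $u_1+u_2$.

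After any deviation, the source still uses only the rates $0$, $1/2$ and $1$, because it can buy everything from the rival for at most $H$. It values the deviator's first half at $b_2(z')$ and the second half at $b_1(z')$. Both values are at most $H/2$, so an impaired relay cannot improve on its profit of zero.

For an unimpaired deviator, break ties by a fixed ordering of the three rates that favors higher profit. This can only help the deviator. Since both values are nonincreasing in $z'$, so is the purchased rate. Let $\zeta_1\ge\zeta_2$ be the probabilities of selling at least one half and of selling both halves. If $\zeta_1>\zeta_2$, the source's choices just below these thresholds show that the first half is priced at most $b_2(\zeta_1)$ and, when $\zeta_2>0$, the second at most $b_1(\zeta_2)$. If $\zeta_1=\zeta_2>0$, the whole is priced at most the sum of these two values. Omitting terms of probability zero, the profit is at most
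\[
\zeta_1\big(b_2(\zeta_1)-c_1\big)+\zeta_2\big(b_1(\zeta_2)-c_2\big)\le u_1+u_2 .
\]
The strategies thus form an equilibrium, and $T\le H$.

As $\eps H\to0$, we have $\eps\to0$ and $u_2\to0$. For each $z\in(0,1)$, it follows that $b_1(z)\to c_2$ and $\liminf b_2(z)>c_2$. Each relay therefore sells one half with probability tending to one. Type vectors with an impaired relay contribute at most $2\eps H$ to the expected cost. The equilibrium cost and $C^*$ both tend to $2c_1$. \hfill$\square$

\end{document}
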